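# When can a mean be bootstrapped under two-stage sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random populations are drawn independently, and samples of arbitrary, unequal sizes are observed in them. We give a necessary and sufficient condition on the sizes and the weights for the distribution of a weighted mean to be estimable, uniformly over a nonparametric model, by any method. We construct a two-stage bootstrap that is consistent whenever the condition holds. The condition is weaker than Lindeberg's. It takes one of two forms, according to whether the moment bounds of the model satisfy Carleman's condition.

## Contents

1. Introduction
2. Weighted means in a subdivided population
3. Bootstrap estimation
   - 3.1. Extrapolation from a small sample
   - 3.2. The bootstrap procedure
   - 3.3. Consistency
   - 3.4. Designs without a consistent bootstrap
4. Discussion

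## 1. Introduction

A two-stage sample consists of $K$ random populations and of $n_k$ individuals from the $k$-th of them. The bootstrap for stratified and clustered samples was developed in [3, 16], see also [10]. Pons [15] studied the pooled mean and the mean of the population means under three resampling schemes, when all the $n_k$ have the order $K^\alpha$, $0<\alpha<1/2$. Later results [7, 11] allow very unequal sizes, provided that every population is asymptotically negligible. The limit is then Gaussian, and the usual bootstraps of linear statistics are tied to that case [13]. They fail for heavy-tailed sizes, where the available remedies average over random sizes [4] or change the weights of the estimator [21].

Here the sizes and the weights are fixed and arbitrary, and we ask when the distribution of the mean can be estimated at all. If a few populations dominate, their law has to be learnt from the others. This is possible when all the sample means have the same law [5], or the same law up to scale [9]. Neither assumption holds in the two-stage model, where the shape of the law of a sample mean changes with the sample size.

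Theorem 2.1 settles the question for every sequence of designs. Consider the pooled mean, with moments of order $2+\delta$ and an unknown ratio of the within-population and between-population variances. Let $m=\sum n_k^2/\sum n_k$. As $K\to\infty$, a uniformly consistent bootstrap exists if and only if, for every $t>0$,

$$\frac{\max_k n_k^2}{\sum_k n_k^2}\Big(1+\sum_{k:\,n_k\ge t\sqrt m}e^{-t^2m/n_k}\Big)^{-1}\longrightarrow0 .$$

Lindeberg's condition requires the first factor to vanish. The second factor measures what can be recovered without it. Populations much smaller than $m$ can supply the missing information if they are numerous enough. Those of size $O(\sqrt m)$ cannot, whatever their number. For sizes following a power law, the Gaussian theory stops at the tail index 2, whereas a bootstrap exists exactly down to the index 1 of Zipf's law.

The closest results concern the estimation of a mixing distribution. For deconvolution with known, unequal error laws, Delaigle and Meister [6] characterize consistency by the divergence of a sum of squared characteristic functions. For binomial mixtures with equal sizes $n$, the resolutions $1/n$ and $(n\log K)^{-1/2}$ were obtained in [18, 20] by polynomial approximation and moment matching, ideas that we also use. In our model the within-population laws are unknown, unbounded and dependent on the population means, and the design decides which of their features must be estimated.

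## 2. Weighted means in a subdivided population

Let $F_1,\dots,F_K$ be independent random distributions on $\mathbb R$ with law $\Pi$. Given them, the variables $X_{kl}$, $l\le n_k$, are independent and $X_{kl}$ has the distribution $F_k$. Let $\mu_k$ and $V_k$ be the mean and the variance of $F_k$, and let $\widehat\mu_k$ be the $k$-th sample mean. Put

$$\mu=E\mu_k,\quad b_k=\mu_k-\mu,\quad u_{kl}=X_{kl}-\mu_k,\quad \gamma=Eb_k^2,\quad \sigma^2=EV_k .$$

For real weights with $\sum a_k^2=1$, the statistic and its variance are

$$S=\sum_k a_k(\widehat\mu_k-\mu),\qquad s^2=\gamma+\frac{\sigma^2}{\bar n},\qquad\text{where}\quad \frac1{\bar n}=\sum_k\frac{a_k^2}{n_k}.$$

In the notation of [15], weights proportional to $n_k$ give the pooled mean $\widehat\mu_N$, with $N=\sum n_k$. Equal weights give $\widehat\mu'_K$.

Fix a nondecreasing function $\lambda:[2,\infty)\to(0,\infty]$ such that $\lambda(q)\ge2\sqrt q$ and $\lambda(p)<\infty$ for some $p>2$. For $\Lambda\in[1,\infty]$, the model $\mathcal M$ consists of all $\Pi$ with $0<s<\infty$ and

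$$\|b_k\|_q\le\lambda(q)\sqrt\gamma,\qquad \|u_{kl}\|_q\le\lambda(q)\sigma\quad(q\ge2),\qquad \sigma^2\le\Lambda\gamma. \tag{1}$$

An infinite $\lambda(q)$ or $\Lambda$ imposes no restriction. We call the model *determinate* if Carleman's series $\sum_{q=2}^\infty1/\lambda(q)$ diverges, and *indeterminate* otherwise. A bound on the moments of order $2+\delta$ gives an indeterminate model. Gaussian or exponential tail bounds give a determinate one.

All limits refer to a sequence along which $K$, the $n_k$, the $a_k$ and $\Lambda$ vary arbitrarily. We allow the samples of at most $k_0$ specified populations to be unavailable, with $k_0$ fixed. This covers prediction, and populations shifted by an unknown treatment effect.

Let $H$ be the distribution function of $S$ and $\mathcal L$ the Lévy distance. The law of $S$ is *estimable* if some estimators $\widehat H$ satisfy

$$\sup_{\Pi\in\mathcal M}E\,\mathcal L\big(\widehat H(s\,\cdot),H(s\,\cdot)\big)\to0. \tag{2}$$

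Put $m=\min(\bar n,\Lambda)\ge1$ and, for $t>0$,

$$c_t(n)=\begin{cases}1\{n\ge t\sqrt m\}\,e^{-t^2m/n}&\text{in an indeterminate model,}\\ 1\{n\ge t\}\,\min(1,n/m)^t&\text{in a determinate model.}\end{cases}$$

Let $I_t=\sum_kc_t(n_k)$ and $K_t=\#\{k:n_k\ge t\}$. An empty maximum is zero.

**Theorem 2.1** *The law of $S$ is estimable if and only if, for every $t>0$,*

$$\frac{\max\{a_k^2:\ c_t(n_k)>0\}}{1+I_t}\to0, \tag{C1}$$

$$\frac{\max\{ma_k^2/n_k:\ n_k\ge t\}}{1+K_t}\to0. \tag{C2}$$

*In that case (2) holds for the two-stage bootstrap of Section 3.2, which depends only on the data, the current design and the model.*

Condition (C1) concerns the populations that dominate the between-population variance, and (C2) those that dominate the within-population variance. The theorem is proved in Section 3. We first record a consequence of (C1) and work out some designs.

**Proposition 2.2** *Under (C1), $W=\sum_k\min(1,n_k/m)$ tends to infinity.*

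*Proof.* Since $\sum ma_k^2/n_k\le1$, the populations with $n_k<m/2$ carry at most half of $\sum a_k^2$. There are at most $2W$ others, so one of them has $a_k^2\ge1/(4W)$. Take $t=1/2$ in an indeterminate model and $t=1$ in a determinate one. Then $c_t(n_k)>0$ for this population and $I_t\le4W$. The ratio in (C1) is therefore at least $\{4W(1+4W)\}^{-1}$. ∎

**Proposition 2.3** *Let $K\to\infty$, and let $\Lambda=\infty$ in (iii)–(v).*

*(i) The law of $\widehat\mu'_K$ is estimable for all sizes.*

*(ii) If $\Lambda$ is bounded, the law of $S$ is estimable if and only if $\max_{n_k\ge r}a_k^2/(1+K_r)\to0$ for every integer $r\ge1$.*

*(iii) The law of $\widehat\mu_N$ is estimable if and only if $(\max n_k^2/\sum n_k^2)/(1+I_t)\to0$ for every $t$. For $n_k=\lceil(K/k)^{1/\kappa}\rceil$, this holds if and only if $\kappa\ge1$.*

*(iv) Let one population have size $n_1$ and the others size $n$. In an indeterminate model, the law of $\widehat\mu_N$ is estimable if and only if $n_1^2=o\{Kn^2\min(n,\log K)\}$.*

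*(v) Let a fixed number of treated populations have size $n_1\to\infty$ and the controls size $n$. The law of the difference of the two group means is estimable if and only if*

- *$n_1=o\{n\min(n,\log K)\}$, in an indeterminate model;*
- *$n\to\infty$ and $\log^+(n_1/n)=o(\log K)$, in a determinate model.*

*Proof.* (i) The ratio in (C1) is at most $1/K$. The ratio in (C2) is at most $\{(1+K-K_t)(1+K_t)\}^{-1}$.

(ii) As $m$ is bounded, the positive values of $c_t$ are bounded below, and the smallest integer $n$ with $c_t(n)>0$ takes finitely many values. So the stated condition implies (C1) and (C2). Suppose it fails, so that $a_k^2\ge c>0$, $n_k\ge r$ and $K_r$ is bounded along a subsequence. Then (C2) fails if $n_k$ is bounded, and (C1) fails otherwise.

(iii) Here $ma_k^2/n_k=n_k/N$ and $W\le N/m\le(N/\max n_k)^2$, so (C1) implies (C2) by Proposition 2.2. When $\max a_k^2$ is bounded below, $\max n_k$ tends to infinity and is at least $m$, so eventually $c_t(\max n_k)>0$. This gives the criterion.

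For $\kappa\ge2$, $\max a_k^2\to0$. For $1\le\kappa<2$, we have $\sum n_k^2=O(n_1^2)$ and $N/n_1\to\infty$, hence $m=o(n_1)$. Then $c_t(n_k)\to1$ for each fixed $k$, and $I_t\to\infty$. For $\kappa<1$, $N/n_1$ and $W$ are bounded, so (C1) fails.

(iv) When all but boundedly many sizes equal $n$, in an indeterminate model, $I_t\to\infty$ for all $t$ exactly when $m=o\{n\min(n,\log K)\}$. Put $x=n_1^2/(Kn^2)$. If $x\to0$, the criterion of (iii) holds. If $x$ is bounded below, so is $a_1^2$, and $m\asymp n\min(x,\sqrt{xK})$. The result follows by taking subsequences.

(v) The treated weights are bounded below, $m\asymp\min(n_1,Kn)$ and $n_1/\sqrt m\to\infty$. So (C1) means that $I_t\to\infty$ for all $t$, which implies (C2) because $I_t\le K_t$. The two forms of $c_t$ give the two conditions. ∎

## 3. Bootstrap estimation

Fix $p\in(2,3]$ with $\lambda(p)<\infty$, taking $p=3$ in a determinate model, and put $\beta=1-2/p$. Constants $C$ depend only on $\lambda$, $p$ and $k_0$, and further dependence is shown by an index.

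We have $\gamma\le s^2$ and $\sigma^2\le ms^2$. Let $\bar X$ be the mean of $g$ individuals of population $k$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $F_k$, gives

$$\|b_k\|_q\le\lambda(q)s,\qquad \|\bar X-\mu_k\|_q\le C_q\lambda(q)\,s\sqrt{m/g}. \tag{3}$$

For independent variables $Y_j$, we use Lyapunov's bound and the inequality of von Bahr and Esseen [2]:

$$\big|Ee^{i\sum Y_j}-e^{-\sum EY_j^2/2}\big|\le C\sum E|Y_j|^p\qquad\text{if all }EY_j=0, \tag{4}$$

$$E\Big|\sum(Y_j-EY_j)\Big|\le C\Big(\sum E|Y_j|^{p/2}\Big)^{2/p}. \tag{5}$$

### 3.1. Extrapolation from a small sample

We need a bounded, nearly unbiased estimator of $e^{i\tau EZ}$ from $D$ observations of $Z$. Substituting the sample mean works for $\tau=o(\sqrt D)$. The next result reaches $\tau=o(D)$. Its dyadic decomposition is borrowed from quantum algorithms for the mean [12, 14].

**Proposition 3.1** *For every integer $D\ge1$ and every $\tau>0$ there is a measurable $h_{D,\tau}:\mathbb R^D\to\mathbb C$, bounded by $(2e)^D$, such that, for independent copies $Z_l$ of any variable $Z$ with $E|Z|^p<\infty$,*

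$$\big|Eh_{D,\tau}(Z_1,\dots,Z_D)-e^{i\tau EZ}\big|\le C\tau\,(1+E|Z|^p)/D .$$

*Proof.* For $d\ge1$, Jackson's kernel [19] is an even trigonometric polynomial $J_d$ of degree at most $d$. It is a probability density on $[-\pi,\pi]$ with $\int v^2J_d(v)\,dv\le C/d^2$. For real $z$ and $x=\sin^2(\theta/2)$, put

$$Q(x)=\int e^{iz\sin^2((\theta+v)/2)}J_d(v)\,dv .$$

This is an even trigonometric polynomial in $\theta$, hence a polynomial of degree at most $d$ in $x$. Since $|\sin^2((\theta+v)/2)-x|\le\sqrt x|v|+v^2/4$, on $[0,1]$ we have

$$|Q(x)|\le1,\qquad |Q(x)-e^{izx}|\le C|z|\big(\sqrt x/d+1/d^2\big). \tag{6}$$

Write $\bar y_A$ for the mean of the $y_l$, $l\in A$. By the polarization formula,

$$\widetilde Q(y_1,\dots,y_d)=\frac1{d!}\sum_{\emptyset\ne A\subset\{1,\dots,d\}}(-1)^{d-|A|}|A|^d\,Q(\bar y_A)$$

is affine in each variable and equals $Q$ on the diagonal. For i.i.d. variables in $[0,1]$ with mean $x$, it is thus an unbiased estimator of $Q(x)$. It is bounded by $2^dd^d/d!\le(2e)^d$.

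Let $\eta=(p-2)/4$ and $d_j=\lceil d2^{-j\eta}\rceil$, and let $J\ge0$ be the least integer with $2^{J(p-1)}\ge d$. Then $2\sum_{j=0}^Jd_j\le C_0d$ for a constant $C_0$. If $D<C_0$, the function $h=1$ is suitable. Otherwise take $d=\lfloor D/C_0\rfloor$ and define, for $1\le j\le J$,

$$Y_0^\pm=Z^\pm1\{|Z|\le1\},\qquad Y_j^\pm=2^{-j}Z^\pm1\{2^{j-1}<|Z|\le2^j\}.$$

For each $j\ge0$ and each sign, apply the estimator $\widetilde Q$ with degree $d_j$ and $z=\pm\tau2^j$ to $d_j$ copies of $Y_j^\pm$. Use disjoint sets of observations, and let $h$ be the product of these estimators. Then $|h|\le(2e)^D$.

Put $M=1+E|Z|^p$. We have $EY_j^\pm\le CM2^{-jp}$ and $E|Z|1\{|Z|>2^J\}\le M/d$. The factors of $Eh$ have modulus at most one, so (6) gives

$$|Eh-e^{i\tau EZ}|\le C\tau\sum_{j=0}^J\Big(\frac{\sqrt M\,2^{-j\eta}}d+\frac{2^{jp/2}}{d^2}\Big)+\frac{\tau M}d .$$

As $2^{Jp/2}\le2^{J(p-1)}\le4d$, this is at most $C\tau M/d$. ∎

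In a determinate model, one polynomial can replace the exponential.

**Proposition 3.2** *Let the model be determinate and $U,\varepsilon>0$. There is a polynomial $P$ such that $E|P(Y)-e^{iY}|\le\varepsilon$ whenever $\|Y\|_q\le U\lambda(q)$ for all $q\ge2$.*

*Proof.* The laws $G$ of these variables form a convex, weakly compact set. Each satisfies Carleman's condition, so polynomials are dense in $L^2(G)$ by the theorems of Carleman and M. Riesz [1]. The function $\int|P(y)-e^{iy}|\,dG(y)$ is convex in $P$. It is affine in $G$, and continuous in $G$ by uniform integrability. By the minimax theorem [8], its $\inf_P\sup_G$ equals its $\sup_G\inf_P$, which is zero. ∎

### 3.2. The bootstrap procedure

We estimate $\varphi(\xi)=Ee^{i\xi S}$ factor by factor, and then fit a two-stage law to the estimate. All sums of data and of their weights run over the available populations. This changes $W$, $I_t$ and $K_t$ by at most $k_0$.

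Fix an integer $t\ge8$ and put $U=\log t$ and $L=t^{\beta/2}$. In an indeterminate model let $r=t^4$. In a determinate model let $P(y)=\sum_{q=0}^d\pi_qy^q$, $d\ge1$, be given by Proposition 3.2 with $\varepsilon=1/t$, and let $r=\max(t^4,4d)$.

The data are centred at

$$\widetilde\mu=W^{-1}\sum_j\min(1,n_j/m)\,\widehat\mu_j,\qquad\text{for which}\quad E(\widetilde\mu-\mu)^2\le2s^2/W. \tag{7}$$

Let $\rho_k=a_k^2(1+m/n_k)$, so that $\sum\rho_k\le2$. Population $k$ is *dominant* if $\rho_k\ge1/L$. There are at most $2L$ of these. The others are summarized by

$$\widehat s_0^2=\sum_{\rho_k<1/L}a_k^2(\widehat\mu_k-\widetilde\mu)^2.$$

In each sample with $n_j\ge8$, form three disjoint blocks of size $\lfloor n_j/3\rfloor\ge n_j/4$. Split the first block into pairs, and let $\widehat V_j$ be the average of half the squared differences within pairs. Let $y_j$ and $y_j'$ be the means of the second and third blocks.

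For a dominant population $k$, put $\zeta=\xi a_k$ and $G_j=\exp\{-\zeta^2\widehat V_j/(2n_k)\}$. We define weights $w_j$ and, when $w_j>0$, statistics $Z_j$ and $Y_j$ in three cases.

**D1** If $n_k\le r$, let $w_j=1\{n_j\ge n_k\}$ and let $\bar X_j$ be the mean of the first $n_k$ individuals of sample $j$. Put $Z_j=e^{i\zeta(\bar X_j-\widetilde\mu)}$ and $Y_j=(\bar X_j-\widetilde\mu)^2$.

**D2** If $n_k>r$ and $|a_k|<1/t$, let $w_j=1\{n_j\ge r\}$, $Z_j=G_j$ and $Y_j=\widehat V_j/n_k$.

**D3** If $n_k>r$ and $|a_k|\ge1/t$, let $Z_j=G_jT_j$ and $Y_j=\widehat V_j/n_k+(y_j-\widetilde\mu)(y_j'-\widetilde\mu)$, with $w_j$ and $T_j$ as follows.

In an indeterminate model, $w_j=c_t(n_j)$. When $w_j>0$, the integer $D=\lceil t^2m/(8n_j)\rceil$ is at most $n_j/8+1\le n_j/4$. In the third block, form $D$ disjoint groups of a common size $g\ge n_j/(8D)$, with means $\bar X_{jl}$. With $\tau=U\sqrt{m/g}$, put

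$$T_j=e^{i\zeta(y_j-\widetilde\mu)}\,h_{D,\tau}\big(\zeta(\bar X_{j1}-y_j)/\tau,\dots,\zeta(\bar X_{jD}-y_j)/\tau\big).$$

In a determinate model, $w_j=c_r(n_j)$. Form $d$ groups in the same way and put

$$T_j=\sum_{q=0}^d\pi_q\prod_{l=1}^q\zeta(\bar X_{jl}-\widetilde\mu).$$

In all three cases, let $\widehat\varphi_k(\xi)$ be the projection of $\sum w_jZ_j/\sum w_j$ on the closed unit disc, and let $\widehat v_k=\sum w_jY_j/\sum w_j$. With the product and the sum over the dominant populations, define

$$\widehat\varphi(\xi)=e^{-\xi^2\widehat s_0^2/2}\prod_k\widehat\varphi_k(\xi),\qquad \widehat s^2=\widehat s_0^2+\sum_ka_k^2\widehat v_k .$$

Let $\widehat s$ be the square root of $\widehat s^2$ if it is positive, and $1$ otherwise.

Write $\varphi_{\Pi'}$ for the characteristic function of $S$ under a two-stage law $\Pi'$ with finite variance. Fix a countable list of such laws whose $\varphi_{\Pi'}$ are dense among all of them for locally uniform convergence. Let $\widehat\Pi$ be the first in the list that minimizes, to within $1/t$,

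$$\int_{-U/2}^{U/2}\big|\widehat\varphi(v/\widehat s)-\varphi_{\Pi'}(v/\widehat s)\big|\,dv. \tag{8}$$

The bootstrap draws $K$ populations from $\widehat\Pi$, and $n_k$ individuals from the $k$-th. The estimator $\widehat H$ is the bootstrap law of $\sum a_k(\widehat\mu_k^*-E_*\widehat\mu_k^*)$.

It remains to choose $t$. Let $\omega(t)$ be the minimum of $W$ and of the sums $\sum_jw_j$ attached to the dominant populations. It does not depend on the data. We use the largest integer $t\in[8,K]$ with $\omega(t)\ge\omega_0(t)$, where $\omega_0$ is given by Proposition 3.4. If there is none, $\widehat\Pi$ is arbitrary.

### 3.3. Consistency

**Proposition 3.3** *Under (C1) and (C2), $\omega(t)\to\infty$ for each fixed $t$.*

*Proof.* Proposition 2.2 deals with $W$. In case D1, $ma_k^2/n_k\ge1/\{L(r+1)\}$, and we apply (C2) at the values $1,\dots,r$. In case D2, $ma_k^2/n_k\ge1/L-1/t^2\ge1/(2L)$, and we apply (C2) at $r$. In case D3, $m\le n_k/a_k^2$ gives $n_k/\sqrt m\ge|a_k|\sqrt{n_k}>t$. We apply (C1) at $t$ in an indeterminate model and at $r$ in a determinate one. ∎

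**Proposition 3.4** *There are constants $\omega_0(t)\ge t$, independent of the design and of $\Lambda$, such that $\omega(t)\ge\omega_0(t)$ implies, for all $\Pi\in\mathcal M$,*

$$E\big|\widehat s^2/s^2-1\big|+\sup_{|\xi|\le U/s}E|\widehat\varphi(\xi)-\varphi(\xi)|\le CU^3t^{-\beta^2/2}.$$

*In an indeterminate model one may take $\omega_0(t)=t$.*

*Proof.* Let $\omega=\omega(t)\ge t$ and $|\xi|\le U/s$.

*Populations that are not dominant.* Let $S_0$ be their contribution to $S$, with variance $s_0^2$. By (3), $\|a_k(\widehat\mu_k-\mu)\|_p\le Cs\sqrt{\rho_k}$. The sum of the $\rho_k^{p/2}$ over these populations is at most $2L^{1-p/2}$. The unavailable ones contribute at most $k_0s^2/L$ to $s_0^2$. Hence (5), (7) and the Cauchy–Schwarz inequality give

$$E|\widehat s_0^2-s_0^2|\le Cs^2(L^{-\beta}+W^{-1/2})\le Cs^2L^{-\beta}.$$

With (4), this yields $E|e^{-\xi^2\widehat s_0^2/2}-Ee^{i\xi S_0}|\le CU^3L^{-\beta}$.

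*Characteristic functions of the dominant populations.* Let $\varphi_k=Ee^{i\zeta(\widehat\mu_k-\mu)}$. We claim that

$$E|\widehat\varphi_k-\varphi_k|\le CU^3t^{-\beta}. \tag{9}$$

First put $\mu$ in place of $\widetilde\mu$, so that the $Z_j$ are independent. In case D1 they are unbiased and bounded by one, and the error is at most $\omega^{-1/2}$.

In cases D2 and D3 we have $\zeta^2ms^2/n_k\le U^2$. Inequality (4), conditionally on $F_k$, gives

$$\big|\varphi_k-Ee^{i\zeta b_k-\zeta^2V_k/(2n_k)}\big|\le CU^pn_k^{1-p/2}\le CU^3t^{-\beta}. \tag{10}$$

All the samples used have $n_j\ge t$. Inequality (5), conditionally on $F_j$, gives $E|\widehat V_j-V_j|\le Cms^2t^{-\beta}$, and therefore

$$E\big|G_j-e^{-\zeta^2V_j/(2n_k)}\big|\le CU^2t^{-\beta}. \tag{11}$$

In case D2, $E|\zeta b_k|\le U/t$ and $|Z_j|\le1$, so (9) follows.

In case D3, $G_j$ and $T_j$ are independent given $F_j$. Suppose first that the model is indeterminate. By (3), the arguments of $h_{D,\tau}$ have $p$-th moments at most $C$. Given $F_j$ and $y_j$, they are i.i.d. with mean $\zeta(\mu_j-y_j)/\tau$. Proposition 3.1 gives

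$$E\big|E(T_j\mid F_j)-e^{i\zeta b_j}\big|\le C\tau/D\le CU\sqrt{m/(n_jD)}\le CU/t .$$

With (10) and (11), this bounds the bias of each $Z_j$ as required. Moreover

$$w_j|Z_j|^2\le e^{-t^2m/n_j}(2e)^{2D}\le(2e)^2,$$

so the weighted average has variance at most $C/\omega$.

Suppose now that the model is determinate. Then $E(T_j\mid F_j)=P(\zeta b_j)$, and the bias is bounded by Proposition 3.2, (10) and (11). For $A\subset\{1,\dots,d\}$, consider the variables

$$G_j\prod_{l\in A}\zeta(\bar X_{jl}-\mu).$$

Their means are at most $E|\zeta b_j|^{|A|}\le C_t$ in absolute value. By (3) and Hölder's inequality, their second moments are at most $C_t(1+m/n_j)^d\le C_t/w_j$. Their weighted average over $j$ thus has variance at most $C_t/\omega$ and $L^2$ norm at most $C_t$. This proves (9) if $\omega_0(t)$ is large enough.

We now restore $\widetilde\mu$. By (7), $\delta=\zeta(\widetilde\mu-\mu)$ satisfies $\|\delta\|_2\le CU\omega^{-1/2}$. Case D2 is unaffected. In case D1 and in the indeterminate case D3, $\widehat\varphi_k$ is multiplied by $e^{-i\delta}$, at a cost of at most $E|\delta|$. In the determinate case D3, the weighted average is a polynomial in $\delta$ whose coefficients have $L^2$ norms at most $C_t$, by the preceding paragraph. After projection, the cost is at most $2P(|\delta|>1)+C_t\|\delta\|_2$. This is below $t^{-\beta}$ if $\omega_0(t)$ is large enough, and (9) is proved.

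*Variances of the dominant populations.* With $\mu$ in place of $\widetilde\mu$, $Y_j$ is unbiased for $\operatorname{Var}\widehat\mu_k$ in cases D1 and D3. In case D2, the bias of $a_k^2Y_j$ has size $a_k^2\gamma\le s^2/t^2$. In all cases, (3) gives

$$w_j^{p/2-1}E|a_k^2Y_j|^{p/2}\le Cs^p.$$

For D3, this uses the bound $w_j^{p/2-1}(1+m/n_j)^{p/2}\le C$, valid for both forms of the weights. By (5), the stochastic error of $a_k^2\widehat v_k$ is at most $Cs^2\omega^{-\beta}$.

Restoring $\widetilde\mu$ adds $a_k^2(\widetilde\mu-\mu)^2$ and products of $\widetilde\mu-\mu$ with weighted averages of $a_k^2(\bar X_j-\mu)$, $a_k^2(y_j-\mu)$ or $a_k^2(y_j'-\mu)$. These averages have $L^2$ norms at most $Cs$, since $w_j(1+m/n_j)\le C$ in case D3. Hence

$$a_k^2\,E|\widehat v_k-\operatorname{Var}\widehat\mu_k|\le Cs^2t^{-\beta}.$$

All the factors of $\widehat\varphi$ and $\varphi$ lie in the unit disc, so their errors add. The total is at most $CU^3(L^{-\beta}+Lt^{-\beta})\le CU^3t^{-\beta^2/2}$. ∎

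*Proof of sufficiency in Theorem 2.1.* By Proposition 3.3, the selected $t$ tends to infinity. Take any sequence of laws in $\mathcal M$. By Proposition 3.4, $\widehat s/s\to1$ in probability, and

$$A=\int_{-U}^U|\widehat\varphi(v/s)-\varphi(v/s)|\,dv$$

tends to zero in mean. When $1/2\le\widehat s/s\le2$, the definition (8) and a change of variable give

$$\int_{-U/4}^{U/4}\big|\varphi_{\widehat\Pi}(v/s)-\varphi(v/s)\big|\,dv\le8A+2/t.$$

The laws of $S/s$ are tight. Along any sequence on which the last integral tends to zero, the laws $\widehat H(s\,\cdot)$ are tight by Lévy's truncation inequality, and both sequences have the same limits along subsequences. So the Lévy distance tends to zero in probability. It is bounded by one, which proves (2). ∎

### 3.4. Designs without a consistent bootstrap

We use Le Cam's two-point argument. It suffices to find, along a subsequence, laws $\Pi_0,\Pi_\varepsilon\in\mathcal M$ such that

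- $s$ is bounded under both;
- the two laws of the complete data are within $1/2$ in total variation;
- the two laws of $S$ have different weak limits.

Indeed, the maximal risk of any estimator is then at least a constant multiple of the Lévy distance between the two laws of $S$. We pass to subsequences without further mention, and $\varepsilon\in(0,1]$ is a constant.

**Proposition 3.5** *If (C2) fails, the law of $S$ is not estimable.*

*Proof.* There are an integer $r\ge1$ and constants $B,c>0$ such that $K_r\le B$ and some $k$ has $n_k\ge r$ and $ma_k^2/n_k\ge c$.

Under $\Pi_\varepsilon$, a population has a mean $b=\pm1$ with equal probabilities, and an independent angle $\theta\in[-\pi,\pi]$ with density

$$(1+\varepsilon\cos r\theta)/(2\pi). \tag{12}$$

The law $\Pi_0$ corresponds to $\varepsilon=0$. Put $x=(1+\cos\theta)/2$. An individual equals $b\pm\sqrt m$ with probability $x/2$ for each sign, and $b$ otherwise. Then $\gamma=1$, $m/2\le\sigma^2\le m$ and $s^2\le2$, and (1) holds.

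The moments of $x$ of order less than $r$ do not depend on $\varepsilon$. The moment of order $r$ increases by $\Delta=\varepsilon4^{-r}$. Samples of size less than $r$ therefore have the same law under $\Pi_0$ and $\Pi_\varepsilon$. Each other sample contributes at most $\varepsilon$ to the total variation, and we take $\varepsilon\le1/(2B)$.

The characteristic function of $\widehat\mu_j$ is $\cos\zeta\cdot E\{1-x+x\cos(\zeta\sqrt m/n_j)\}^{n_j}$. Expanding at zero shows that the two cumulants of $S$ of order $2r$ differ by

$$\frac{(2r)!\,\Delta}{2^r}\sum_j\binom{n_j}{r}n_j^{-r}\Big(\frac{ma_j^2}{n_j}\Big)^r\ge\frac{(2r)!\,\Delta}{2^r}\Big(\frac cr\Big)^r.$$

Hoeffding's lemma gives $Ee^{zS}\le e^{z^2}$ for real $z$. Cumulants thus pass to the weak limits, which are different. ∎

**Proposition 3.6** *If (C2) holds and (C1) fails, the law of $S$ is not estimable.*

*Proof.* There are $t,B,c>0$ such that $I_t\le B$ and some $k$ has $c_t(n_k)>0$ and $a_k^2\ge c$.

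Then $n_k\to\infty$. Otherwise we may assume that $n_k$ equals a constant $n$. In that case $m\le n/c$ and $ma_k^2/n_k\ge c/n$, so (C2) gives $K_n\to\infty$. But $I_t\ge K_nc_t(n)$ and $c_t(n)$ is bounded below, a contradiction.

*First case: the model is determinate, or $m$ is bounded.* For a large enough even integer $r\ge4$,

$$\sum_{n_j\ge r}\min(1,n_j/m)^r\quad\text{is bounded.} \tag{13}$$

Let $\theta$ have the density (12) and put $A^2=(m+1)/2$. The individuals take the values $\pm A$, with conditional mean $b=\cos\theta$. Then $\mu=0$, $\gamma=1/2$, $\sigma^2=m/2$ and $s\le1$, and (1) holds. The differences $\Delta_q$ between the moments of $b$ under $\Pi_\varepsilon$ and $\Pi_0$ vanish for $q<r$. Also $|\Delta_q|\le\varepsilon$ and $\Delta_r=\varepsilon2^{-r}$.

With respect to the uniform law, the signs $e_1,\dots,e_n$ of a sample have the density $f_\varepsilon=E\prod_l(1+e_lb/A)$. For $|z|\le1$ and uniform $\theta$,

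$$E\log(1+z\cos\theta)=\log\frac{1+\sqrt{1-z^2}}2\ge-z^2.$$

If $n\le m$, Jensen's inequality therefore gives $f_0\ge e^{-2}$. By orthogonality of the products of signs, the $\chi^2$ divergence of such a sample is at most

$$e^2\sum_{q\ge r}\binom nq\Delta_q^2A^{-2q}\le e^4\varepsilon^2(n/m)^r.$$

For every $n$, the divergence is at most that of the laws of $\theta$, which is $\varepsilon^2/2$, and it is zero if $n<r$. By (13) and Pinsker's inequality, the total variation of the data is at most $1/2$ for small $\varepsilon$.

The two cumulants of $S$ of order $r$ differ by

$$r!\,\Delta_r\sum_j\binom{n_j}rn_j^{-r}a_j^r.$$

This is bounded below because $r$ is even, $a_k^2\ge c$ and $n_k\to\infty$. Again $Ee^{zS}\le e^{z^2}$, so the weak limits differ.

*Second case: the model is indeterminate and $m\to\infty$.* We use the infinite product from the proof of the Denjoy–Carleman theorem [17]. With $\operatorname{sinc}y=(\sin y)/y$, let

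$$\psi(y)=\operatorname{sinc}(y)\prod_{j\ge2}\operatorname{sinc}^2\big(y/\lambda(j)\big).$$

Its Fourier transform is nonnegative, and has compact support because $\sum1/\lambda(j)<\infty$. The factors with $j\le q$ show that $|y|^q\psi^2(y)\le\lambda(q)^q\operatorname{sinc}^2y$ for $q\ge2$.

After normalizing and rescaling $\psi^2$, we obtain an even density $g$ with $\int|y|^qg\le\lambda(q)^q/2$ for all $q\ge2$. Its characteristic function $\widehat g$ is nonnegative and supported in some interval $[-\tau,\tau]$. Plancherel's formula for the rescaled $\psi$ gives

$$\int|g(y+iv)|\,dy\le e^{\tau|v|}. \tag{14}$$

Let $T=\tau+2t$, let $\phi$ be the density of $N(0,4)$, and let $Y$ have the density

$$p_\varepsilon(y)=\tfrac12\phi(y)+\tfrac12g(y)(1+\varepsilon\cos Ty).$$

The individuals take the values $\pm\sqrt m$, with conditional mean $b=\sqrt m\sin(Y/\sqrt m)$. Then $\mu=0$ and $\|b\|_q\le\|Y\|_q\le\lambda(q)$. Also $\gamma\to EY^2\ge2$, $\sigma^2=m-\gamma$ and $|u_{kl}|\le2\sqrt m$. So (1) eventually holds, and $s$ is bounded.

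Given $Y=y$, the signs of a sample of size $n$ have the probabilities

$$P_y(e)=2^{-n}\prod_l\{1+e_l\sin(y/\sqrt m)\}.$$

The two laws of the sample differ by $(\varepsilon/2)\operatorname{Re}\nu(e)$, where $\nu(e)=\int P_y(e)g(y)e^{iTy}\,dy$. The frequencies of $y\mapsto P_y(e)$ are at most $n/\sqrt m$, so $\nu=0$ if $n<t\sqrt m$.

For the other $n$, move the line of integration to $\mathbb R+iv$. The identity $|1+\sin z|+|1-\sin z|=2\cosh(\operatorname{Im}z)$ and (14) give, for $v=2tm/n$,

$$\sum_e|\nu(e)|\le e^{-2tv}\cosh^n(v/\sqrt m)\le e^{-2tv+nv^2/(2m)}=e^{-2t^2m/n}.$$

The total variation of the data is therefore at most $\varepsilon I_t$, which is at most $1/2$ for small $\varepsilon$.

It remains to separate the limits. Take independent uniform variables $U_{jl}$ on $[-1,1]$, independent of the $Y_j$, and write

$$X_{jl}=\sqrt m\,\operatorname{sign}(b_j/\sqrt m-U_{jl}),\qquad X_{jl}^0=\sqrt m\,\operatorname{sign}(-U_{jl}).$$

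Given $Y_j$, the differences $X_{jl}-X_{jl}^0$ are independent, with mean $b_j$ and variance at most $2\sqrt m|b_j|$. Put $R=\sum_ja_jn_j^{-1}\sum_lX_{jl}^0$. Then

$$E\Big(S-R-\sum_ja_jY_j\Big)^2\le\frac{2\sqrt m\,E|Y|}{\bar n}+E(b-Y)^2\to0.$$

The variable $R$ is independent of the $Y_j$, its law does not depend on $\varepsilon$, and $Ee^{zR}\le e^{z^2/2}$. Its limit thus has an entire characteristic function, with isolated zeros. It is therefore enough to separate the two limits of $\sum a_jY_j$.

The characteristic functions of $Y$ satisfy

$$\widehat p_\varepsilon\ge\widehat p_0,\qquad \widehat p_\varepsilon(T)\ge(1+\varepsilon/4)\,\widehat p_0(T),\qquad \widehat p_0(z)\ge e^{-Cz^2}.$$

The last bound follows from $\widehat p_0(z)\ge\max(1-z^2EY^2/2,\ e^{-2z^2}/2)$. At the point $\xi=T/|a_k|\le T/\sqrt c$, we get

$$\prod_j\widehat p_\varepsilon(a_j\xi)-\prod_j\widehat p_0(a_j\xi)\ge\frac\varepsilon4e^{-CT^2/c}.$$

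Characteristic functions converge locally uniformly, so the limits differ. ∎

Propositions 3.5 and 3.6 prove the necessity in Theorem 2.1.

## 4. Discussion

Let $x_\alpha$ be the $\alpha$-quantile of $S$. Under (C1) and (C2), for every small $\varepsilon>0$, the bootstrap $\alpha$-quantile lies between $x_{\alpha-\varepsilon}-\varepsilon s$ and $x_{\alpha+\varepsilon}+\varepsilon s$ with probability tending to one, uniformly over the model. In this sense the bootstrap confidence limits agree with those that would be used if $\Pi$ were known. Proposition 2.3(v) says exactly when the non-Gaussian law needed in [5, 9] can be recovered in the two-stage model without assuming a common shape.

Resampling the observed means does not achieve this, even at the level of variances. For the pooled mean, the weighted scheme of [15] gives $S$ the bootstrap variance $N^{-1}\sum n_k(\widehat\mu_k-\widehat\mu_N)^2$. Its expectation is $\gamma+\sigma^2K/N-\operatorname{Var}\widehat\mu_N$, whereas $s^2=\gamma+\sigma^2/\bar n$. The average size $N/K$ appears in place of the size-biased average $\bar n$, which matters when the sizes are unequal and $\gamma/\sigma^2$ is small.

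Theorem 2.1 concerns consistency only. The constants of the procedure were chosen for the proof, and we make no claim about its accuracy in samples of moderate size. As in [15], the sizes are assumed to carry no information about the populations. The optimal rate for a general design remains open, as does the criterion for weights that vary within populations.
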